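# How Much Does a Larger Concept Help? Tight Time–Size Trade-offs for Approximate Concept Fitting in Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finding a description logic concept of size at most $k$ with the fewest misclassifications is W[2]-hard, and exhaustive search takes time $N^{O(k)}$ on inputs of length $N$. We ask how much time is saved if the learner must only match this error and may return an $\mathcal{ALC}$ concept of *any* size, written as a syntax tree. Assuming the Exponential Time Hypothesis (ETH), and with the signature part of the input, the optimal running time is $N^{\Theta(\sqrt k+q)}$, where $q\ge1$ bounds the number of quantifier blocks in the concepts to be matched. For $\mathcal{EL}$ the exponent thus drops to $\Theta(\sqrt k)$. For $\mathcal{ALC}$, exhaustive search is optimal up to a constant factor in the exponent. Under the same assumptions we determine the trade-off between time and size. Deciding whether a small concept meets an error bound, or no concept of size $N^\sigma$ does, has exponent $\Theta(k)$ when $\sigma$ is at most a small multiple of $q$, and $\Theta(1+k/\sigma)$ when $\sigma\ge10q$. The lower bounds hold for two examples that differ in a single fact, and already for achieving any accuracy above $1/2$.

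## 1 INTRODUCTION

Bounded fitting learns a description logic (DL) concept by searching for a smallest one that is consistent with the data [ten Cate et al., 2023]. Lu, Zhao, and Schmidt [2026] extend it to noisy data through the problem ApxFit$(k,t)$, which asks for a concept of size at most $k$ with at most $t$ errors. They prove W[2]-hardness in $k$ for fragments containing $\{\sqcap,\exists\}$ or $\{\sqcup,\forall\}$. They also leave several routes to faster algorithms open: exploiting a small number of outliers, restricting the language to $L(\{\exists\})$, or accepting suboptimal error.

A further route is to return a larger concept. Existing results do not say what this buys. Exact size minimization is NP-hard even for two examples [Martens and Groote, 2023, Funk et al., 2025], but those reductions rely on a tight size budget. Partition refinement finds separating formulas in polynomial time [Cleaveland, 1990], and it also yields error-minimizing concepts in expressive DLs [Funk et al., 2026]. Its output, however, shares subconcepts, and separating formulas can be exponentially large when written out [Figueira and Gorín, 2010]. Cryptographic hardness of learning $\mathcal{ALC}$ [Funk et al., 2025] concerns prediction on unseen examples, so it does not apply to fitting a given sample.

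Enlarged hypotheses have been studied for other classes. Van Bergerem et al. [2022] show that empirical risk minimization for first-order logic stays hard when the quantifier rank may grow. Their hardness comes from model checking, which is easy for $\mathcal{ALC}$. Alekhnovich et al. [2008] and Cavalar et al. [2026] derive learning lower bounds from large size gaps for DNFs and for monotone circuits, respectively. We follow this general strategy and obtain matching upper and lower bounds, governed by quantifier alternation.

**Contributions.** All lower bounds assume ETH, an unbounded signature, and concepts without sharing.

1. **Intractability by concept size.** Even if a chain of $k$ existential restrictions fits two examples, producing any fitting $\mathcal{ALC}$ concept takes time $N^{\Omega(\sqrt k)}$ (Section 4.1).
2. **Intractability by alternation.** If the chain may mix $\exists$ and $\forall$, the bound rises to $N^{\Omega(k)}$ (Section 4.2). This is the main construction.
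3. **A matching algorithm.** For any number of outliers, the error of the best concept of size $k$ with $q$ quantifier blocks can be matched in time $N^{O(\sqrt k+q)}$ (Section 5).
4. **Classification.** These bounds give the time–size trade-off and the optimal exponent for every operator set, both up to constant factors (Section 4.3).

## 2 PRELIMINARIES

### 2.1 DESCRIPTION LOGICS

We use the setting of Lu et al. [2026]. For $O\subseteq\{\sqcap,\sqcup,\neg,\exists,\forall\}$, the fragment $L(O)$ of $\mathcal{ALC}$ is built from $\top$, $\bot$ and concept names with the constructors in $O$. The *size* $\|C\|$ counts occurrences of concept names, role names, $\top$ and $\bot$ in the syntax tree. An *example* is a finite interpretation with a distinguished element and a label $+$ or $-$. We write $\mathrm{disagree}(C,E)$ for the number of examples in $E$ that $C$ misclassifies.

Passing to negation normal form preserves size. In that form, read the quantifiers along a root-to-leaf path and count the maximal runs of $\exists$ or of $\forall$. The maximum count over all paths is the number of *blocks* of $C$. For instance, $\mathcal{EL}=L(\{\sqcap,\exists\})$ concepts have at most one block. Let $\mathcal H_{k,q}$ be the set of $\mathcal{ALC}$ concepts of size at most $k$ with at most $q$ blocks.

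### 2.2 SEPARATING CONCEPTS

A concept *separates* elements $x$ and $y$ if it holds at exactly one of them. Let $\mathrm{sep}(x,y)$ be the least size of such an $\mathcal{ALC}$ concept, or $\infty$ if there is none.

When bounding $\mathrm{sep}$ from below, we rewrite $\forall r.D$ as $\neg\exists r.\neg D$, which preserves size. A *body at depth $j$* is an occurrence of $D$ in a subconcept $\exists r.D$ that lies under exactly $j-1$ further quantifiers. Distinct bodies at the same depth are disjoint, so their sizes add up.

**Lemma 2.1.** *Suppose that $x$ and $y$ satisfy the same concept names and that $C$ separates them. Then some outermost restriction $\exists r.D$ of $C$ separates them. Moreover:*

*(a) If $x$ and $y$ have exactly one $r$-successor each, then $D$ separates these successors.*

*(b) If every $r$-successor of $y$ is an $r$-successor of $x$, then $D$ is false at all $r$-successors of $y$ and true at some other $r$-successor of $x$.*

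*Proof.* $C$ is a Boolean combination of concept names and its outermost restrictions. Parts (a) and (b) follow from the semantics of $\exists r.D$. □

### 2.3 RUNNING TIME

The input length $N$ includes the signature, the interpretations, and $k$ in unary. We assume $N\ge3$. For fixed parameter values, the *exponent* of a problem is the infimum of all $e\ge1$ for which it can be solved in time $O(N^e)$. Lower bounds on exponents therefore also apply to running times $f(k)N^e$. All constants in asymptotic bounds on exponents are absolute.

By the sparsification lemma [Impagliazzo et al., 2001], ETH provides an $\eta>0$ such that satisfiability of 3-CNF formulas with at most $n$ variables and at most $n$ clauses cannot be decided in time $O(2^{\eta n})$.

## 3 THE RELAXFIT PROBLEM

Fix integers $1\le q\le k$, and let $\mathrm{opt}_{k,q}(E)=\min_{C\in\mathcal H_{k,q}}\mathrm{disagree}(C,E)$.

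**Definition 3.1.** RelaxFit$(k,q)$ is the following problem. Given $E$, output the syntax tree of an $\mathcal{ALC}$ concept $H$, of any size, with $\mathrm{disagree}(H,E)\le\mathrm{opt}_{k,q}(E)$.

Here the size of $H$ is limited only by the running time. A decision version lets us vary the two resources separately.

**Definition 3.2.** For $\sigma\ge1$, GapFit$(k,q,\sigma)$ is the following promise problem. Given $E$ and $t$, accept if $\mathrm{opt}_{k,q}(E)\le t$, and reject if every $\mathcal{ALC}$ concept of size at most $N^\sigma$ has more than $t$ errors.

**Proposition 3.3.** *(i) Both problems have exponent $O(k)$. (ii) An $O(N^e)$ algorithm for RelaxFit$(k,q)$ yields an $O(N^{e+O(1)})$ algorithm for GapFit$(k,q,e+1)$.*

*Proof.* For (i), evaluate the $N^{O(k)}$ concepts of $\mathcal H_{k,q}$ that are in negation normal form. For (ii), compute $H$ and accept if and only if it has at most $t$ errors. Evaluation takes time $\|H\|\cdot N^{O(1)}$. On all but finitely many inputs $\|H\|\le N^{e+1}$, so the answer is correct. □

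## 4 PARAMETERIZED COMPLEXITY

Both reductions stack $d$ copies of a gadget, which we call *levels*. If the given formula is satisfiable, each level *adds* a little to the size of a separating concept. Otherwise each level *multiplies* that size by a fixed power of $N$.

### 4.1 INTRACTABILITY BY CONCEPT SIZE

**Theorem 4.1.** *Assume ETH. There is a $\delta\in(0,1)$ such that, for all integers $d\ge1$ and $\ell\ge1/\delta$, no $O(N^{\delta\ell})$ algorithm distinguishes the following cases, given one positive and one negative example.*

- *Yes: an $L(\{\exists\})$ concept of size $d(\ell+1)+1$ fits both.*
- *No: every $\mathcal{ALC}$ concept of size at most $N^{d/4}$ misclassifies exactly one.*

*The same holds with $L(\{\forall\})$ in place of $L(\{\exists\})$.*

*Proof sketch (full proof in Appendix A).* A word of $\ell$ role names spells an assignment. Each level contains $N^{1/3-o(1)}$ automata that test the word by polynomial fingerprinting. A solution passes every test, while any other word passes only $O(\log N)$ of them. For each test, a separating concept must contain a word that passes it, followed by a separator for the level below. □

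The concept in the Yes case spells its witness again at every level. Its size $k\approx d\ell$ must therefore pay for both the difficulty $\ell$ and the gap $d$. Balancing the two gives $\sqrt k$.

### 4.2 INTRACTABILITY BY ALTERNATION

Alternation replaces the product $d\ell$ by a sum.

**Theorem 4.2.** *Assume ETH. There are constants $\delta\in(0,1)$ and $\kappa$ such that, for all integers $d\ge1$ and $\ell\ge1/\delta$, no $O(N^{\delta\ell})$ algorithm distinguishes the following cases, given one positive and one negative example.*

- *Yes: an $L(\{\exists,\forall\})$ concept of size at most $\ell+4d+\kappa$, with at most $4d+\kappa$ blocks, fits both.*
- *No: every $\mathcal{ALC}$ concept of size at most $N^{\delta d}$ misclassifies exactly one.*

*Proof sketch (full proof in Appendix B).* The concept spells the assignment once. A constant number of quantifiers turn it into a probabilistically checkable proof, stored in the extension of a subconcept. Each level then uses four quantifiers to check this proof and pass it upward.

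Conversely, the bodies at depth three in any separating concept cover all pairs of tests by bicliques of mutually compatible answers. If the formula is unsatisfiable, each biclique covers only an $N^{-\Omega(1)}$ fraction of the pairs. Each of these bodies needs its own separator for the level below. □

In both theorems the two examples can be chosen to differ in a single role fact. This rules out analogues of the decision tree algorithms of Gahlawat and Zehavi [2024] that would be fixed-parameter tractable in $k$, the number of outliers, and the number of facts in which examples differ.

### 4.3 SUMMARY

**Theorem 4.3.** *Assume ETH. There is an $\varepsilon>0$ such that, for all $1\le q\le k$ and $\sigma\ge1$:*

1. *If $\sigma\le\varepsilon q$, then GapFit$(k,q,\sigma)$ has exponent $\Theta(k)$.*
2. *If $\sigma\ge10q$, then GapFit$(k,q,\sigma)$ has exponent $\Theta(1+k/\sigma)$.*
3. *RelaxFit$(k,q)$ has exponent $\Theta(\sqrt k+q)$.*

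*The upper bounds are unconditional.*

*Proof. Upper bounds.* For (1), use Proposition 3.3(i). For (2), apply Theorem 5.1 below with $\ell=\lceil6k/\sigma\rceil$. The resulting concept has size at most $N^{5q+3k/\ell}\le N^\sigma$, and we accept if it has at most $t$ errors. For (3), take $\ell=\lceil\sqrt k\rceil$ and write the concept out.

*Lower bound in (1).* Take $\delta$ and $\kappa$ from Theorem 4.2, and put
$$\varepsilon=\frac1{16/\delta+2\kappa},\qquad d=\lceil\sigma/\delta\rceil,\qquad \ell=\lfloor k/2\rfloor.$$
Then $4d+\kappa\le(8/\delta+\kappa)\sigma\le q/2$, so the Yes concept lies in $\mathcal H_{k,q}$. Also $\delta d\ge\sigma$, and $k\ge1/\varepsilon$ gives $\ell\ge1/\delta$. Hence the exponent is at least $\delta\ell=\Omega(k)$.

*Lower bound in (2).* We prove it for every $\sigma\ge1$. Take $\delta$ from Theorem 4.1, and put $d=\lceil4\sigma\rceil$ and $\ell=\lfloor(k-1)/d\rfloor-1$. Then $d(\ell+1)+1\le k$ and $k/\sigma\le5(\ell+2)$. If $\ell\ge1/\delta$, the exponent is at least $\delta\ell=\Omega(k/\sigma)$. Otherwise $k/\sigma=O(1)$ and the bound is trivial.

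*Lower bound in (3).* Apply Proposition 3.3(ii) to an $O(N^e)$ algorithm. The previous paragraph gives $e+O(1)=\Omega(k/(e+1))$, so $e=\Omega(\sqrt k)$. If $e+1\le\varepsilon q$, then (1) gives $e=\Omega(k)$. Otherwise $2e>\varepsilon q$. In both cases $e=\Omega(q)$. □

**Corollary 4.4.** *Assume ETH. Table 1 gives the exponent of finding an $\mathcal{ALC}$ syntax tree with no more errors than the best $L(O)$ concept of size at most $k$.*

Table 1: Optimal exponents for all operator sets.

| Operator set $O$ | Exponent |
|---|---|
| no quantifier | $\Theta(1)$ |
| exactly one quantifier, and no $\neg$ | $\Theta(\sqrt k)$ |
| both quantifiers, or a quantifier and $\neg$ | $\Theta(k)$ |

*Proof.* For the first row, group the examples by the concept names they satisfy and take the majority label in each group. The other rows follow from the proof of Theorem 4.3(3), with $q=1$ and $q=k$ respectively. The Yes concepts lie in $L(O)$, if necessary after expressing one quantifier by the other and negation, which preserves size. □

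## 5 PARTITION REFINEMENT WITH LOOKAHEAD

### 5.1 THE ALGORITHM

Algorithm 1 combines partition refinement [Cleaveland, 1990] with lookahead, an idea used for automata by Mayr and Clemente [2013]. It works on the disjoint union of the example interpretations. It maintains a partition $\Pi_i$ and a concept $D_K$ defining each class $K$. A *template over $\Pi_i$* is a concept built from $\bot$ and the concepts $D_K$ by at most $2\ell$ applications of $\sqcap$, $\sqcup$ and $\exists r$.

To *partition by* a family of concepts, group the elements that agree on all its members. Then define each class $K$ by a conjunction containing, for every other class, one member or negated member that is true on $K$ and false on that class.

> **Algorithm 1** (input $E,k,q,\ell$)
>
> 1. Obtain $\Pi_0$ by partitioning by the concept names.
> 2. For $i=1,\dots,R$, where $R=q+\lfloor k/\ell\rfloor$, obtain $\Pi_i$ by partitioning by all templates over $\Pi_{i-1}$.
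> 3. Return the disjunction $H$ of the $D_K$ over all $K\in\Pi_R$ that contain more positive than negative examples.

**Theorem 5.1.** *For $1\le q,\ell\le k$, Algorithm 1 computes in time $N^{O(\ell)}$ a shared representation of a concept $H$ with $\mathrm{disagree}(H,E)\le\mathrm{opt}_{k,q}(E)$. The syntax tree of $H$ has size at most $N^{5q+3k/\ell}$.*

*Proof sketch (full proof in Appendix C).* Each round either completes one block of an optimal concept or captures $\ell$ more of its nodes. After $R$ rounds its extension is a union of classes, so the majority vote does at least as well. Each round multiplies sizes by at most $N^3$. □

### 5.2 DISCUSSION

**Approximation and learning.** The hard instances separate error $0$ from error exactly $1/2$. The lower bounds therefore survive any multiplicative approximation of the empirical risk, together with any additive slack below $1/2$.

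They also apply to learners, assuming ETH for randomized algorithms. Consider a learner for targets in $\mathcal H_{k,q}$ that returns, with probability at least $2/3$, an $\mathcal{ALC}$ syntax tree of risk below $1/2$. Run it, with a clock, on the uniform distribution over the two examples. In the Yes case such a tree fits both. The proof of Theorem 4.3(3) then shows that the learner has exponent $\Omega(\sqrt k+q)$. In particular, for full $\mathcal{ALC}$, attaining the oracle inequality of Lu et al. [2026] with size limit $k$ takes worst-case time $N^{\Omega(k)}$, whichever solver is used.

**Scope.** Both restrictions on the lower bounds are necessary. If the output may share subconcepts, Algorithm 1 with $\ell=1$ runs in polynomial time. If the signature is fixed, exhaustive search is fixed-parameter tractable. Theorem 5.1 bounds training error only, and we claim no generalization guarantee for it.

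## 6 CONCLUSION AND FUTURE WORK

Under ETH, allowing arbitrarily large $\mathcal{ALC}$ syntax trees reduces the exponent of approximate fitting to $\Theta(\sqrt k+q)$ and no further. The constant factors remain open, as does the exact position of the transition between $\sigma=\varepsilon q$ and $\sigma=10q$. Our gadgets can be told apart by counting successors, so the corresponding question for hypotheses with number restrictions needs different methods.

## References

M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, and T. Pitassi. The complexity of properly learning simple concept classes. *J. Comput. Syst. Sci.*, 74(1), 2008.

N. Alon, U. Feige, A. Wigderson, and D. Zuckerman. Derandomized graph products. *Comput. Complex.*, 5(1), 1995.

B. Cavalar, S. F. de Rezende, M. Gray, and R. Santhanam. ETH-hardness of learning monotone circuits and approximating their size. arXiv:2607.12331, 2026.

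P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, and L. Trevisan. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In *Proc. FOCS*, 2017.

R. Cleaveland. On automatically explaining bisimulation inequivalence. In *Proc. CAV*, 1990.

I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.

U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 43(2), 1996.

S. Figueira and D. Gorín. On the size of shortest modal descriptions. In *Advances in Modal Logic 8*, 2010.

M. Funk, J. C. Jung, and T. Voellmer. SAT-based bounded fitting for the description logic $\mathcal{ALC}$. In *Proc. ISWC*, 2025.

M. Funk, J. C. Jung, and T. Voellmer. Bounded fitting for expressive description logics. arXiv:2605.07452, 2026.

H. Gahlawat and M. Zehavi. Learning small decision trees with few outliers: A parameterized perspective. In *Proc. AAAI*, 2024.

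T. Gur, J. O'Connor, and N. Spooner. A zero-knowledge PCP theorem. arXiv:2411.07972, 2024.

S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 43(4), 2006.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4), 2001.

C. Lu, Y. Zhao, and R. A. Schmidt. When can we learn from noisy logical data? Parameterized complexity of approximate concept fitting in description logics. In *Proc. UAI*, PMLR 337:3979–3998, 2026.

J. Martens and J. F. Groote. Computing minimal distinguishing Hennessy-Milner formulas is NP-hard, but variants are tractable. In *Proc. CONCUR*, 2023.

R. Mayr and L. Clemente. Advanced automata minimization. In *Proc. POPL*, 2013.

B. ten Cate, M. Funk, J. C. Jung, and C. Lutz. SAT-based PAC learning of description logic concepts. In *Proc. IJCAI*, 2023.

S. van Bergerem, M. Grohe, and M. Ritzert. On the parameterized complexity of learning first-order logic. In *Proc. PODS*, 2022.

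## A PROOF OF THEOREM 4.1

**Notation for both reductions.** Fix $\ell$ and $d$. Let $\varphi$ have at most $n$ variables and at most $n$ clauses, each with three literals. We may assume that $n$ is large in terms of $\ell$ and $d$. Put $h=\lceil3n/\ell\rceil$ and $\Gamma=\{0,1\}^h$. The role names are $s$ and $r_\omega$ for $\omega\in\Gamma$. For $w\in\Gamma^\ell$, write $\exists w.C$ for $\exists r_{w_1}\cdots\exists r_{w_\ell}.C$.

A *reader* is a deterministic automaton with layers $0,\dots,\ell$, viewed as part of an interpretation. Each element outside the last layer has exactly one $r_\omega$-successor for each $\omega$, lying in the next layer. It has no other successors and satisfies no concept names. The last layer consists of previously constructed elements.

**Fingerprints.** Replace each clause $L_1\vee L_2\vee L_3$ by the equation $L_1+L_2+L_3+y+y'=3$. Here $y,y'$ are fresh 0/1 unknowns and $\neg x$ stands for $1-x$. The system has a 0/1 solution if and only if $\varphi$ is satisfiable. It has at most $3n$ unknowns, so after padding we can identify assignments with words $w\in\Gamma^\ell$.

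Let $\rho_j(w)\in\{-3,\dots,2\}$ be the left side minus the right side of equation $j$. Choose a prime $p$ with $2^h<p\le2^{h+1}$, and define over $\mathbb F_p$
$$P_w(z)=\sum_j\rho_j(w)\,z^{j-1}.$$
If $w$ is a solution, then $P_w=0$. Otherwise $P_w\ne0$ because $p>3$, so $P_w$ has fewer than $n$ roots. For fixed $z$, the value $P_w(z)$ is affine in the bits of $w$. A reader with at most $p$ elements per layer can therefore test whether it is zero, by storing partial sums.

**Reduction.** Start with elements $a_0$ and $b_0$ that have no successors. The concept name $A$ holds only at $a_0$, and $A'$ holds only at $b_0$. For $i=1,\dots,d$, add fresh copies of the following.

- For each $z\in\mathbb F_p$, a reader starting at $e_z$. Its run on $w$ ends at $b_{i-1}$ if $P_w(z)=0$, and at $a_{i-1}$ otherwise.
- A reader starting at $e_*$, all of whose runs end at $a_{i-1}$.
- An element $b_i$ whose $s$-successors are all the $e_z$.
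- An element $a_i$ whose $s$-successors are all the $e_z$ and $e_*$.

The positive example is $a_d$ and the negative example is $b_d$. Neither has a predecessor. We may therefore equally use a single element, in two interpretations that differ only in its edge to $e_*$. The device of two roots that share all but one deterministic branch is taken from Funk et al. [2025].

**Forward direction.** Let $w$ be a solution. Put $C_0=A$ and $C_i=\exists s.\exists w.C_{i-1}$. At level $i$, the run on $w$ from $e_*$ ends at $a_{i-1}$, and the run from every $e_z$ ends at $b_{i-1}$. By induction, $C_i$ is true at $a_i$ and false at $b_i$. Its size is $i(\ell+1)+1$.

**Reverse direction.** Suppose that $\varphi$ is unsatisfiable and that $C$ separates $a_i$ and $b_i$. By Lemma 2.1(b), some body $D$ at depth one is true at $e_*$ and false at every $e_z$.

Fix $z$ and apply Lemma 2.1(a) $\ell$ times, starting from $e_*$ and $e_z$. This gives a body $D_z$ at depth $\ell$ in $D$. The roles above it spell a word $w$, and $D_z$ separates the endpoints of the two runs on $w$. One endpoint is $a_{i-1}$, so the other is $b_{i-1}$. Hence $P_w(z)=0$ and $\|D_z\|\ge\mathrm{sep}(a_{i-1},b_{i-1})$.

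The occurrence $D_z$ determines $w$, so fewer than $n$ values of $z$ give the same occurrence. There are thus at least $p/n$ disjoint occurrences, and
$$\mathrm{sep}(a_i,b_i)\ge(p/n)\,\mathrm{sep}(a_{i-1},b_{i-1}).$$
It follows that $\mathrm{sep}(a_d,b_d)\ge(p/n)^d$. Every smaller concept gives the two examples the same label.

**Parameters.** The instance has $O(p^3)$ facts, so $N=O(p^3\log p)$, and it can be built in time $O(p^4)$. Since $n=O(\log p)$, we have $(p/n)^d>N^{d/4}$ for large $n$. Let $\delta=\min(1/2,\eta/12)$ and $\delta\ell\ge1$. An $O(N^{\delta\ell})$ algorithm would decide $\varphi$ in time $O(p^{4\delta\ell})=O(2^{12\delta n})$, contradicting ETH.

**Duality.** For $L(\{\forall\})$, exchange the two labels. In $C_d$, replace $\exists$ by $\forall$ and $A$ by $A'$. □

## B PROOF OF THEOREM 4.2

We keep the notation $\varphi,n,h,\Gamma$ from Appendix A.

### B.1 A SHALLOW PROOF ENCODING

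A *constraint system* consists of binary constraints on variables over a finite alphabet. Its *gap* is the least fraction of constraints violated by any assignment.

We use the gap amplification theorem [Dinur, 2007, Theorem 1.5]. There is a fixed alphabet $\Lambda$ with the following property. For each fixed input alphabet there are an $\alpha\in(0,1)$ and a polynomial-time transformation into systems over $\Lambda$. The transformation increases size by at most a constant factor, preserves satisfiability, and turns gap $\beta$ into gap at least $\min(2\beta,\alpha)$.

We also use a property of Dinur's construction that is not part of that statement. A satisfying assignment of the new system is obtained from one of the old system by computing each new value from a *constant number* of old values. This holds for each of the three steps of the construction:

- Preprocessing copies the value of a variable to its replacements.
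- Powering lists the values within a constant radius in a graph of constant degree.
- Composition encodes each value by a fixed code. The auxiliary variables of a constraint get values that depend only on its two endpoints, and these can be found by a constant-size search.

The tables of these local functions are computable in polynomial time. Gur et al. [2024] use the same kind of locality for proof composition.

**Lemma B.1.** *For absolute constants $\alpha$ and $\Lambda$, one can compute from $\varphi$, in time $2^{O(\sqrt n)}$, a system $F$ of $n^{O(1)}$ constraints over $\Lambda$ and an AND/OR circuit of absolute constant depth with the following properties. The inputs of the circuit are the literals of $\varphi$, and it has an output $(\xi,\lambda)$ for each variable $\xi$ of $F$ and each $\lambda\in\Lambda$.*

1. *If $\varphi$ is unsatisfiable, then $F$ has gap at least $\alpha$.*
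2. *On any satisfying assignment of $\varphi$, the true outputs are exactly the pairs $(\xi,\pi(\xi))$ for some assignment $\pi$ that satisfies $F$.*

*Proof.* Start with the clause–variable system of $\varphi$. Each of its values depends on at most three Boolean variables, and its gap is at least $1/(3n)$ if $\varphi$ is unsatisfiable. Apply amplification $O(\log n)$ times. This gives $F$ and property (1).

In each step, a new value depends on at most $b$ old values, for an absolute constant $b\ge3$. Group the steps into $O(1)$ stages of at most $\frac12\log_b n$ steps each. A value at the end of a stage depends on at most $\sqrt n$ values at its start. The indicator that it equals $\lambda$ is therefore an OR of $2^{O(\sqrt n)}$ ANDs of earlier indicators. Composing these depth-two circuits gives (2). □

### B.2 SMALL BICLIQUES

This step uses the consistency graph of Feige et al. [1996], with expander walks as in Alon et al. [1995]. A similar biclique argument appears in Chalermsook et al. [2017].

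Construct a constant-degree regular expander with vertex set $F$ whose nontrivial normalized eigenvalues have absolute value at most $\alpha/4$. Let $W$ be the set of its $h$-step walks. The fraction of walks that stay inside a set of density $\beta$ is at most $(\beta+\alpha/4)^h$ [Hoory et al., 2006, Theorem 3.6]. Put $\gamma=(1-\alpha/4)^h$.

A *view* consists of a walk $u\in W$ and an assignment to the variables of the constraints on $u$ that satisfies those constraints. Let $V_u$ be the set of views with walk $u$, and let $V=\bigcup_uV_u$. Two views are *compatible* if they agree on their common variables. For $X\subseteq V$, let $W(X)$ be the set of walks of the views in $X$.

**Lemma B.2.** *Suppose that $\varphi$ is unsatisfiable and that every view in $X$ is compatible with every view in $Y$. Then $|W(X)|\cdot|W(Y)|\le\gamma|W|^2$.*

*Proof.* Let $F_X$ and $F_Y$ be the sets of constraints visited by walks in $W(X)$ and $W(Y)$. Suppose that a variable is assigned by some view in $X$ and by some view in $Y$. Then all views in $X\cup Y$ that assign it give it the same value. These common values satisfy every constraint in $F_X\cap F_Y$, so $|F_X\cap F_Y|\le(1-\alpha)|F|$.

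Hence one of $F_X,F_Y$ has density at most $1-\alpha/2$. At most $\gamma|W|$ walks stay inside that set. □

### B.3 THE REDUCTION

**Base.** Take two elements without successors, exactly one of which satisfies $A$. No other element will satisfy a concept name. For each literal of $\varphi$, add a reader of width at most two whose runs end in these elements. Its run on $w$ ends in $A$ exactly when the assignment given by the first $n$ bits of $w$ makes the literal true.

Extend the circuit of Lemma B.1 with the following output gates:

- For each view $x\in V$, a gate $\tau^0_x$ that is the AND of the outputs $(\xi,x(\xi))$.
- Gates $a_0$ and $b_0$ computing $L\vee\neg L$ and $L\wedge\neg L$ for some literal $L$.

Insert gates of fan-in one so that the circuit is layered, each layer has a single gate type, and the new outputs form the top layer. The number of layers is an absolute constant, which we call $\kappa-1$.

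Turn each gate into an element whose $s$-successors are its inputs. Each literal is represented by the start of its reader. For $w\in\Gamma^\ell$, put
$$C_0=Q_{\kappa-1}s.\cdots Q_1s.\exists w.A,$$
where $Q_j$ is $\exists$ for an OR layer and $\forall$ for an AND layer. By induction on the layers, $C_0$ holds at a top gate exactly when that gate is true on $w$.

**Levels.** For $i=1,\dots,d$, add fresh elements with the following sets $S(\cdot)$ of $s$-successors. Here $x,y$ range over $V$, and $u,v$ range over $W$.

| Layer | Element | Successors |
|---|---|---|
| 1 | $g_x^+$ | $\{\tau_x^{i-1},a_{i-1}\}$ |
| 1 | $g_x^-$ | $\{\tau_x^{i-1},b_{i-1}\}$ |
| 2 | $o_y$ | $\{g_x^-:x\in V\}\cup\{g_x^+:x\text{ incompatible with }y\}$ |
| 2 | $o_{y,u}$ | $S(o_y)\cup\{g_x^+:x\in V_u\}$ |
| 3 | $e_*$ | $\{o_{y,u}:y\in V,\ u\in W\}$ |
| 3 | $e_v$ | $S(e_*)\cup\{o_y:y\in V_v\}$ |
| 4 | $b_i$ | $\{e_v:v\in W\}$ |
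| 4 | $a_i$ | $S(b_i)\cup\{e_*\}$ |

For each $x\in V$, also add an element $\tau^i_x$ and a fresh $s$-path of length four from it to $\tau^{i-1}_x$.

The positive example is $a_d$ and the negative example is $b_d$. As in Appendix A, they can be presented so as to differ in one fact.

**Forward direction.** Let $w$ encode a satisfying assignment of $\varphi$, and let $\pi$ be given by Lemma B.1. Call a view *honest* if it agrees with $\pi$. Every walk has an honest view, and any two honest views are compatible. Put
$$C_i=\exists s.\forall s.\exists s.\forall s.C_{i-1}.$$

We claim that $C_i$ is true at $a_i$, false at $b_i$, and true at $\tau^i_x$ exactly when $x$ is honest. This holds for $i=0$, and the paths preserve the statement about $\tau^i_x$. For the inductive step, the four new quantifiers evaluate layers 1 to 4 as AND, OR, AND and OR gates:

1. Every $g_x^-$ is false, and $g_x^+$ is true exactly when $x$ is honest.
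2. Every $o_{y,u}$ is true, because $V_u$ contains an honest view. If $y$ is honest, then $o_y$ is false.
3. Hence $e_*$ is true. Every $e_v$ is false, because $V_v$ contains an honest view.
4. Hence $a_i$ is true and $b_i$ is false.

Thus $C_d$ fits both examples. It has size $\ell+4d+\kappa$ and at most $4d+\kappa$ blocks.

**Reverse direction.** Suppose that $\varphi$ is unsatisfiable and that $C$ separates $a_i$ and $b_i$.

*Step 1: Descent.* We apply Lemma 2.1(b) three times.

- Since $S(b_i)\subseteq S(a_i)$, some body $D$ at depth one in $C$ is true at $e_*$ and false at every $e_v$.
- Fix $v\in W$. Since $S(e_*)\subseteq S(e_v)$, some body $D_v$ at depth one in $D$ is false on $S(e_*)$ and true at $o_y$ for some $y=y(v)\in V_v$.
- Fix $u\in W$. Then $D_v$ separates $o_y$ and $o_{y,u}$. Since $S(o_y)\subseteq S(o_{y,u})$, some body $D_{u,v}$ at depth one in $D_v$ is false on $S(o_y)$ and true at $g_x^+$ for some $x\in V_u$.

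*Step 2: Each body is large.* As $g_x^-\in S(o_y)$, the body $D_{u,v}$ separates $g_x^+$ and $g_x^-$. By Lemma 2.1, so does one of its restrictions $\exists s.D'$. The successor sets of these two elements differ only in having $a_{i-1}$ or $b_{i-1}$. Hence $D'$ separates $a_{i-1}$ and $b_{i-1}$, and $\|D_{u,v}\|\ge\mathrm{sep}(a_{i-1},b_{i-1})$.

*Step 3: There are many bodies.* For a body $G$ at depth three in $C$, put
$$X_G=\{x: G\text{ is true at }g_x^+\},\qquad Y_G=\{y: G\text{ is false on all of }S(o_y)\}.$$
If $x\in X_G$ and $y\in Y_G$, then $g_x^+\notin S(o_y)$, so $x$ and $y$ are compatible. By Step 1, $D_{u,v}=G$ implies $u\in W(X_G)$ and $v\in W(Y_G)$. By Lemma B.2, a single occurrence $G$ therefore serves at most $\gamma|W|^2$ pairs $(u,v)$.

So there are at least $1/\gamma$ distinct occurrences $D_{u,v}$. They all lie at depth three and are hence disjoint. With Step 2, this gives
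$$\mathrm{sep}(a_i,b_i)\ge\gamma^{-1}\,\mathrm{sep}(a_{i-1},b_{i-1}),$$
and therefore $\mathrm{sep}(a_d,b_d)\ge\gamma^{-d}$.

**Parameters.** Both $|W|$ and $|V|$ are at most $n^{O(1)}2^{O(h)}$, and each level has $O((|V|+|W|)^3)$ facts. The base has size $2^{O(\sqrt n+h)}$. Since $h=\Theta(n)$ for fixed $\ell$, there is an absolute constant $c_1$ such that both $N$ and the construction time are at most $2^{c_1h}$ for large $n$.

Write $\gamma=2^{-c_2h}$, where $c_2>0$ is absolute. Choose a positive $\delta<\min\{1,\,c_2/c_1,\,\eta/(3c_1)\}$. Then $\gamma^{-d}>N^{\delta d}$, so unsatisfiable formulas give No instances. For $\delta\ell\ge1$, an $O(N^{\delta\ell})$ algorithm would decide $\varphi$ in time $O(2^{c_1\delta\ell h})=O(2^{3c_1\delta n})$, contradicting ETH. □

## C PROOF OF THEOREM 5.1

**Time and size.** Each partition has at most $N$ classes, so each of the $R\le2N$ rounds has $N^{O(\ell)}$ templates. Each template is evaluated in polynomial time from the stored classes.

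Let $s_i$ be the largest size of a defining concept for $\Pi_i$. Then $s_0\le N$. A template has at most $2\ell+1\le N^2$ leaves and quantifiers in total, and a defining concept combines fewer than $N$ templates. Hence $s_{i+1}\le N^3s_i$, and
$$\|H\|\le N^{2+3R}\le N^{5q+3k/\ell}.$$

**One round.** Call a set *$i$-closed* if it is a union of classes of $\Pi_i$. Such sets are closed under Boolean operations. They are also $(i+1)$-closed, because each $D_K$ is itself a template.

*Claim.* Suppose that $T$ is built from concepts with $i$-closed extensions by at most $2\ell$ constructors, all from $\{\sqcap,\sqcup,\exists\}$ or all from $\{\sqcap,\sqcup,\forall\}$. Then the extension of $T$ is $(i+1)$-closed.

In the existential case, write each argument occurrence as a union of a nonempty family of sets from $\Pi_i\cup\{\emptyset\}$. Each constructor distributes over such unions in each argument. So the extension of $T$ is a union of template extensions, and each of these is $(i+1)$-closed. The universal case follows by complementation.

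**Number of rounds.** Fix an optimal $C\in\mathcal H_{k,q}$ in negation normal form. Treat literals as leaves, so that $C$ has fewer than $k$ inner nodes. Call a node *settled* after round $i$ if it and all its descendants have $i$-closed extensions. Leaves are settled from the start, and settled nodes remain settled. Once all quantifier nodes are settled, so is the root.

Consider a round that starts with an unsettled quantifier node. Let $j$ be the least number of blocks of a subconcept rooted at such a node, and let $v$ be any unsettled quantifier node attaining $j$. A quantifier of the opposite kind below $v$ roots a subconcept with fewer than $j$ blocks, so it is settled. The unsettled nodes in the subtree of $v$ therefore form a connected top part that uses only $\sqcap$, $\sqcup$ and one kind of quantifier. There are two cases.

- *For every such $v$, this part has at most $2\ell$ nodes.* The claim, applied to each of these nodes, settles them all. So $j$ increases, or no unsettled quantifier remains.
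- *For some such $v$, it has more than $2\ell$ nodes.* Move repeatedly to the child whose subtree has the most unsettled nodes, until at most $2\ell$ remain. At least $\ell$ remain, because every node has at most two children. The claim settles all of them.

The first case occurs at most $q$ times, and the second at most $\lfloor k/\ell\rfloor$ times. Hence the extension of $C$ is $R$-closed. The majority vote minimizes disagreement over all $R$-closed sets, so $\mathrm{disagree}(H,E)\le\mathrm{disagree}(C,E)=\mathrm{opt}_{k,q}(E)$. □
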